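# Private Positive-Unlabeled Classification under Class-Prior Shift: All Priors for Nearly the Privacy Cost of One

Claude

*Autonomous unpublished manuscript*

## Abstract

When sensitive training data must be deleted, a positive-unlabeled (PU) classifier has to be prepared in advance for every class-prior it may meet. Deletion alone does not protect the data, because the retained model can reveal them. We ask what this preparation costs under differential privacy. We show that, for every hypothesis class, a private learner for ordinary classification can be turned into a private learner of one density ratio model whose thresholds compete with the class under all test priors and costs. The overhead is polylogarithmic, and training needs neither the priors nor a correctly specified model. In contrast, storing a suitable member of the class for each prior is polynomially more expensive. At accuracy $\alpha$, its optimal worst-case privacy term is of order $\log|\mathcal H|/(\varepsilon\alpha^{3/2})$, whereas ours is $\widetilde O(\log|\mathcal H|/(\varepsilon\alpha))$.

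## 1 Introduction

In PU classification, the learner observes samples from the positive class and from a mixture of both classes (Elkan and Noto, 2008). The mixing proportion, called the class-prior, may change after training. Charoenphakdee and Sugiyama (2019) reduced this shift to a change of misclassification costs. Nakajima and Sugiyama (2021) proposed DRPU, which fits one density ratio model and adjusts only its threshold at test time. Their motivating applications involve personal data that cannot be kept after training.

However, DRPU has no formal privacy guarantee. For example, the list of intervals it retains for prior estimation discloses the score of every positive validation record. Its excess risk bound is also small only if the model approximates the true ratio.

Two other lines of work each address part of this problem. Private agnostic learning (Kasiviswanathan et al., 2011) handles one fixed risk, and Li, Wang and Ye (2024) determined its sample complexity under pure privacy up to logarithms. Omniprediction (Gopalan et al., 2022) handles many risks with one predictor. Without privacy, it needs about as many samples as a single risk (Okoroafor, Kleinberg and Kim, 2025; Gibbs and Tibshirani, 2025; see also Noarov and Roth, 2026).

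These results do not combine directly. Gibbs and Tibshirani fit a classifier at each of about $1/\alpha$ thresholds and then merge them. Reusing a sample in this way is statistically cheap, but each fit consumes privacy budget. Private isotonic regression (Ghazi et al., 2022) avoids such a cost by recursing on disjoint parts of the data, using the structure of monotone functions. We are not aware of a corresponding result for general classes.

**Table 1.** The term of the sample size due to $\varepsilon$-privacy, for a finite class and up to logarithms in $1/\alpha$.

| Approach | All test priors | Privacy term |
|---|---|---|
| DRPU | ✓ | not private |
| Private agnostic learning | × | $\log\lvert\mathcal H\rvert/(\varepsilon\alpha)$ |
| One private fit per grid threshold | ✓ | $\log\lvert\mathcal H\rvert/(\varepsilon\alpha^2)$ |
| Best method storing members of $\mathcal H$ (Theorem 3) | ✓ | $\log\lvert\mathcal H\rvert/(\varepsilon\alpha^{3/2})$ |
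| Our model (Theorem 1) | ✓ | $\log\lvert\mathcal H\rvert/(\varepsilon\alpha)$ |

We make three contributions. (i) We reduce private learning for all priors to private learning for one, and prove a converse. (ii) We show that the resulting model supports private estimation of the unknown priors. (iii) We prove that storing classifiers from the class cannot achieve the same rate, under either pure or approximate privacy.

## 2 Preliminaries

This section fixes the notation and recalls the tools we use.

### 2.1 Problem formulation

Let $P_+$ and $P_-$ be distributions on a measurable space $\mathcal X$, and let $P=\pi P_++(1-\pi)P_-$ with unknown $\pi\in(0,1)$. We observe $n$ records from $P_+$ and $n$ from $P$, all independent. We identify a classifier with the set on which it predicts $+1$, and fix a class $\mathcal H$ of such sets. For a test prior $\pi'\in(0,1)$ and a false-positive cost $c'\in(0,1)$, the risk is
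$$R_{\pi',c'}(A)=(1-c')\pi'(1-P_+(A))+c'(1-\pi')P_-(A).$$

### 2.2 Thresholding a density ratio model

For $t\in[0,1]$, define the utility
$$V_t(A)=(1-t)P_+(A)-tP(A).$$
It is additive over disjoint sets and non-increasing in $t$. Every difference $V_t(A)-V_t(A')$ is 2-Lipschitz in $t$. Put
$$a=(1-c')(1-\pi)\pi'+c'\pi(1-\pi'),\qquad b=c'(1-\pi').\tag{1}$$
Eliminating $P_-$ gives
$$(1-\pi)R_{\pi',c'}(A)=\mathrm{const}-aP_+(A)+bP(A)=\mathrm{const}-(a+b)V_{b/(a+b)}(A).\tag{2}$$
The ratio $b/a$ is the threshold used by DRPU.

**Definition 1.** A model $r:\mathcal X\to[0,\infty)$ is *$\alpha$-adaptable* if, for all $t\in(0,1)$,
$$V_t\big(\{r\ge t/(1-t)\}\big)\ge\sup_{h\in\mathcal H}V_t(h)-\alpha .$$

By Eq. (2), such a model satisfies, simultaneously for all $\pi'$ and $c'$,
$$R_{\pi',c'}(\{r\ge b/a\})\le\inf_{h\in\mathcal H}R_{\pi',c'}(h)+\frac{2\alpha}{1-\pi}.$$

### 2.3 Differential privacy

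An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal M(Z)\in E]\le e^\varepsilon\Pr[\mathcal M(Z')\in E]+\delta$ for all events $E$ and all datasets differing by the replacement of one record. It is $\varepsilon$-private if $\delta=0$. We assume $\varepsilon\le1$ and use the following facts (Dwork and Roth, 2014).

- Privacy parameters add under composition and are preserved by post-processing.
- If at most $k$ records differ, then $\Pr[\mathcal M(Z)\in E]\le e^{k\varepsilon}(\Pr[\mathcal M(Z')\in E]+k\delta)$.
- Adding Laplace noise of scale $\sigma/\varepsilon$ to a statistic of $\ell_1$-sensitivity $\sigma$ is $\varepsilon$-private.
- Given $N$ scores of sensitivity $\sigma$, the exponential mechanism is $\varepsilon$-private. With probability at least $1-\gamma$, it selects a score within $2\sigma\log(N/\gamma)/\varepsilon$ of the largest.

An *$(\alpha,\gamma)$-learner* for $\mathcal H$ receives i.i.d. labeled examples from an arbitrary distribution. With probability at least $1-\gamma$, it returns a classifier whose zero-one error exceeds the infimum over $\mathcal H$ by at most $\alpha$. This classifier need not belong to $\mathcal H$. The notation $\widetilde O$ hides powers of $\log(1/(\alpha\gamma))$.

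## 3 Private density ratio estimation for PU learning

We first state the guarantees and then describe the algorithm. Proofs are deferred to Appendix A.

### 3.1 Excess risk bounds

For $\alpha,\gamma\in(0,1/2)$, set
$$L=\lceil\log_2(4/(\alpha\gamma))\rceil,\qquad K=2^L,\qquad\gamma_0=\gamma/(600L^4K).$$

**Theorem 1.** *Suppose that $\mathcal H$ has an $(\varepsilon,\delta)$-private $(\alpha/(96L),\gamma_0)$-learner $\mathcal A$ using $m$ examples. Then Algorithm 1 is $(2\varepsilon,2\delta)$-private, uses*
$$n=O\Big(L^4m+\frac{L^7}{\alpha^2}+\frac{L^5}{\varepsilon\alpha}\Big)$$
*records of each kind, and returns an $\alpha$-adaptable model with probability at least $1-\gamma$.*

The algorithm accesses $\mathcal H$ only through $O(L^4K)$ calls to $\mathcal A$, so it also preserves polynomial running time.

Li, Wang and Ye (2024) proved that $\varepsilon$-private agnostic learning has sample complexity $\widetilde\Theta(\mathrm{VC}(\mathcal H)/\alpha^2+\mathrm{RepDim}(\mathcal H)/(\varepsilon\alpha))$. Here $\mathrm{RepDim}(\mathcal H)\le\log|\mathcal H|$ is the representation dimension of Beimel, Nissim and Stemmer (2019). Theorem 1 extends their upper bound to all priors at once.

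**Corollary 1.** *An $\alpha$-adaptable model can be learned $\varepsilon$-privately with*
$$n=\widetilde O\Big(\frac{1+\mathrm{VC}(\mathcal H)}{\alpha^2}+\frac{1+\mathrm{RepDim}(\mathcal H)}{\varepsilon\alpha}\Big).$$

### 3.2 Estimating the class-priors

Our model has the form $r=s/(K-s)$ for a score $s:\mathcal X\to\{0,\dots,K-1\}$. Write $A_k=\{s\ge k\}$ for $1\le k<K$. A *block* is a set $\{j2^\ell,\dots,(j+1)2^\ell-1\}$ of score values with $0\le\ell<L$. Each of $\{0,\dots,k-1\}$ and $\{k,\dots,K-1\}$ is a disjoint union of at most $L$ blocks.

In place of DRPU's list of intervals, we retain estimates $F_+(k)$ of $P_+(A_k)$ and $F(k)$ of $P(A_k)$. On fresh records, we add Laplace noise of scale $2L/\varepsilon$ to the count of each block and sum the relevant blocks. This is the tree mechanism (Dwork et al., 2010; Chan, Shi and Song, 2011). It is $\varepsilon$-private, and $O(L/\alpha^2+L^3/(\varepsilon\alpha))$ records give uniform error at most $\alpha$ with probability $1-\gamma$.

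At test time, $O(L/\alpha^2)$ unlabeled points give equally accurate estimates $F'(k)$ of $P'(A_k)$, where $P'=\pi'P_++(1-\pi')P_-$. Following the confidence-bound estimator of Blanchard, Lee and Scott (2010), define
$$\hat\pi=\min\Big\{1,\ \inf_{k:\,F_+(k)>\alpha}\frac{F(k)+\alpha}{F_+(k)-\alpha}\Big\}.$$
Define $\hat\pi'$ in the same way from $F'$, and obtain $\hat a,\hat b$ by substituting these estimates into Eq. (1).

**Theorem 2.** *Suppose that $r$ is $\alpha$-adaptable and that $F_+,F,F'$ have uniform error at most $\alpha$. Suppose also that some $h_0\in\mathcal H$ satisfies $P_-(h_0)=0$ and $P_+(h_0)=q>0$. Then*
$$0\le\hat\pi-\pi\le\frac{9\alpha}{q},\qquad0\le\hat\pi'-\pi'\le\frac{9\alpha}{q(1-\pi)},$$
$$R_{\pi',c'}(\{\hat a\,r\ge\hat b\})\le\inf_{h\in\mathcal H}R_{\pi',c'}(h)+\frac{29\alpha}{q(1-\pi)^2}.$$

The condition on $h_0$ is a quantitative form of irreducibility. The procedure knows neither $h_0$ nor $q$.

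### 3.3 Implementation

The algorithm repeatedly corrects the score, using two observations. First, a set with large utility at a high threshold has large utility at every lower threshold. Raising the score on one set therefore improves a whole range of classifiers. Second, searches in disjoint regions can share a batch of records without adding up their privacy costs. Working with blocks ensures that every poorly served threshold has a region that accounts for a $1/(2L)$ fraction of its shortfall.

Write $V_{[k]}=V_{k/K}$, let $\widehat V_{[k]}$ be its empirical version on the current batch, and put $B_I=\{s\in I\}$. Fix any point $x_0\in\mathcal X$. We use three subroutines.

- **Learn$(I,k)$** takes $m$ pairs of a positive and an unlabeled record. From each pair it chooses the first with label $+1$ with probability $1-k/K$, and otherwise the second with label $-1$. A chosen point outside $B_I$ is replaced by $x_0$ with a uniformly random label. It runs $\mathcal A$ on these examples and intersects the output with $B_I$.
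- **Test$(S,k)$** evaluates $\widehat V_{[k]}(S)$ by the $\varepsilon$-private Laplace mechanism. It passes if the result is at least $4\beta$.
- **Trim$(S,I,k)$** selects $u\in I$ by the $\varepsilon$-private exponential mechanism with score $\widehat V_{[k]}(S\cap\{s\ge u\})$. It returns $S\cap\{s\ge u\}$.

Neutralizing examples by random labels is a familiar device from agnostic boosting (Kalai and Kanade, 2009).

**Algorithm 1: Private prior-invariant learning**

1. Set $s\equiv0$ and $T=96L^2$.
2. For each $D=1,\frac12,\frac14,\dots$ with $D>\alpha/2$, run a *phase*:
   - Set $\beta=D/(48L)$ and $\tau=D/(4T)$.
   - Repeat $T$ times: draw a direction (upward or downward) and $\ell\in\{0,\dots,L-1\}$ uniformly, and perform the corresponding round.
3. Return $r=s/(K-s)$.

**Algorithm 2: An upward round at level $\ell$**

1. For every block $I$ of size $2^\ell$, in parallel:
   - Set $\mathrm{lo}=\max I$ and $\mathrm{hi}=K$.
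   - While $\mathrm{hi}-\mathrm{lo}>1$, let $k=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ and $S=\mathrm{Learn}(I,k)$. If $\mathrm{Test}(S,k)$ passes, set $\mathrm{lo}=k$ and $S_I^\circ=S$. Otherwise set $\mathrm{hi}=k$.
   - If $\mathrm{lo}>\max I$, call $I$ *active*, and set $k_I=\mathrm{lo}$ and $S_I=\mathrm{Trim}(S_I^\circ,I,k_I)$.
2. Simultaneously for all active $I$, set $s=k_I$ on $S_I$.

Within a round, the $i$-th Learn calls of all blocks share one fresh batch. So do the $i$-th Test calls, and so do the Trim calls. All calls use independent randomness. For a sufficiently large absolute constant $C$, a Test batch has $\lceil CL(\beta^{-2}+(\varepsilon\beta)^{-1})\rceil$ records of each kind. A Trim batch has the same size with $\tau$ in place of $\beta$.

A downward round is an upward round for the *mirror problem*. There the score is $K-1-s$, the roles of $P_+$ and $P$ are exchanged, and each hypothesis is replaced by its complement. A learner for the complements is obtained by flipping the labels given to $\mathcal A$ and complementing its output.

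## 4 Discussions

We now examine the optimality of the reduction and compare it with solving each shifted problem separately.

### 4.1 A converse

**Proposition 1.** *Suppose that an $(\varepsilon,\delta)$-private algorithm using $n$ records of each kind returns an $\alpha$-adaptable model with probability $1-\gamma$ in every PU problem. Then $\mathcal H$ has an $(\varepsilon,\delta)$-private $(15\alpha,3\gamma)$-learner using $O\big(n+(\alpha^{-2}+(\varepsilon\alpha)^{-1})\log(1/\gamma)\big)$ examples.*

Thus Corollary 1 is optimal for every class, up to logarithmic factors and an additive term independent of the class.

### 4.2 Comparison to storing a classifier for each prior

Nakajima and Sugiyama explain the slower rate in their analysis by Vapnik's principle that a specific problem should be easier than a general one. This suggests solving each cost-sensitive problem within $\mathcal H$ and keeping the answers, as in the ROC convex hull method (Provost and Fawcett, 2001). Under privacy, that approach can be polynomially worse.

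A *catalogue* assigns to each $t\in(0,1)$ a distribution $\nu_t$ on $\mathcal H$. It is $\alpha$-adaptable if $\mathbb E_{h\sim\nu_t}V_t(h)\ge\sup_hV_t(h)-\alpha$ for all $t$. We place no restriction on its size or on how it is computed.

**Theorem 3.**

*(a) For finite $\mathcal H$, an $\alpha$-adaptable catalogue can be learned $\varepsilon$-privately, with probability $1-\gamma$, from*
$$n=O\Big(\frac{\mathrm{VC}(\mathcal H)+\log(1/\gamma)}{\alpha^2}+\frac{\log(|\mathcal H|/(\alpha\gamma))}{\varepsilon\alpha^{3/2}}\Big).$$

*(b) For $\alpha\le1/36$ and every integer $M\ge1/\alpha$, there is a class with $|\mathcal H|\le M^2$, $\mathrm{VC}(\mathcal H)=O(\log(1/\alpha))$ and $\mathrm{RepDim}(\mathcal H)=\Theta(\log M)$ with the following property. Every $\varepsilon$-private algorithm that returns an $\alpha$-adaptable catalogue with probability at least $1/2$ needs*
$$n=\Omega\Big(\frac{\log M}{\varepsilon\alpha^{3/2}}\Big).$$

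*(c) For all sufficiently small $\alpha$, there is a class of size $O(\alpha^{-1/2})$ for which the same task under $(\varepsilon,\delta)$-privacy, with $\delta\le\varepsilon\alpha$, needs*
$$n=\Omega\Big(\frac{1}{\varepsilon\alpha^{5/4}\sqrt{\log(1/\alpha)}}\Big).$$

*Both lower bounds hold even if $\pi=1/2$ is known.*

The gap in (b) already appears at $\varepsilon=1$. Take $\log M\asymp1/\alpha$. Ordinary private classification then needs $\widetilde\Theta(\alpha^{-2})$ examples, whether or not its output must lie in $\mathcal H$. Our model handles all priors with $\widetilde O(\alpha^{-2})$ records, while every catalogue needs $\Omega(\alpha^{-5/2})$. This separation comes from adapting to the prior. It is therefore different from the known gap between proper and improper private learning for a single risk (Beimel, Kasiviswanathan and Nissim, 2010).

### 4.3 Bregman divergences and omniprediction

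Our model also estimates the ratio $r^*=dP_+/dP$. For a convex $f\in C^2[0,\infty)$ and a bounded model $r$, the standard integral representation of the Bregman divergence reads
$$\mathrm{BR}_f(r^*\Vert r)=\mathrm{const}-\int_0^\infty(1+\theta)f''(\theta)\,V_{\theta/(1+\theta)}(\{r\ge\theta\})\,d\theta .$$
Suppose that $\mathcal H$ contains the superlevel sets of a family $\mathcal R$ of models bounded by $B$. Then an $\alpha$-adaptable $r$ satisfies, for all such $f$ at once,
$$\mathrm{BR}_f(r^*\Vert\min(r,B))\le\inf_{\tilde r\in\mathcal R}\mathrm{BR}_f(r^*\Vert\tilde r)+\alpha\int_0^B(1+\theta)f''(\theta)\,d\theta .$$

The proof of Theorem 1 uses no relation between $P_+$ and $P$. It also permits sub-probability measures, with the missing mass placed on blank records that belong to no region. Applying it to the positive and negative parts of a labeled distribution gives a private omnipredictor for all cost-weighted zero-one losses, with the same sample bound.

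## 5 Conclusions

We showed that one privately learned density ratio model can serve every test prior at nearly the sample cost of one private classifier, and that a catalogue of classifiers from the class cannot. Our results are theoretical, and the logarithmic factors in Theorem 1 are large. Whether they can be removed remains open.

## Appendix A Proofs

### A.1 Proof of Theorem 1

**Privacy.** Each record belongs to one batch, and each batch is used in one parallel step. Condition on all earlier outputs, which do not depend on that batch. The regions $B_I$ are then fixed and disjoint.

The output distribution of a call for block $I$ is unchanged when a record outside $B_I$ is replaced by another record outside $B_I$. A replacement therefore affects at most two calls. Each call is $(\varepsilon,\delta)$-private. For Learn, this holds because a replacement changes at most one labeled example once the sampling coins are fixed. The step is thus $(2\varepsilon,2\delta)$-private. Later steps use only its output and other records, so they are post-processing.

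**Sample size.** There are at most $L$ phases. Each round uses at most $L$ Learn batches, $L$ Test batches and one Trim batch. The Learn batches total at most $96L^4m$ records of each kind. The other batches use $O(L^7/D^2+L^5/(\varepsilon D))$ records in phase $D$. Summing over $D>\alpha/2$ gives the stated bound.

**Accuracy of the subroutines.** Define
$$G_I(k)=\sup_{h\in\mathcal H}V_{[k]}(h\cap B_I),$$
which is non-increasing in $k$. Given the past, the examples constructed by Learn$(I,k)$ are i.i.d. With $t=k/K$, the error of any classifier $g$ on their distribution is
$$(1-t)P_+(B_I\setminus g)+tP(g\cap B_I)+\tfrac12\Pr[\text{replacement}]=\mathrm{const}-V_{[k]}(g\cap B_I).$$
Also, $\alpha/(96L)\le\beta$ and $\log(K/\gamma_0)=O(L)$. By the guarantee of $\mathcal A$, Hoeffding's inequality and Section 2.3, each call has the relevant property below with conditional probability at least $1-\gamma_0$.

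- Learn returns a set $S$ with $V_{[k]}(S)\ge G_I(k)-\beta$.
- The noisy value in Test is within $\beta$ of $V_{[k]}(S)$.
- Trim maximizes $V_{[k]}(S\cap\{s\ge u\})$ over $u\in I$ to within $\tau$.

There are at most $LTK(2L+1)\le288L^4K$ calls. All are therefore accurate except with probability $\gamma/2$. In that case, a passed test implies $V_{[k]}(S)\ge3\beta$, and a failed test implies $G_I(k)<6\beta$.

For $1\le k<K$, define the deficit of the current score by
$$\Delta_k=\sup_{h\in\mathcal H}V_{[k]}(h)-V_{[k]}(A_k).$$

**Lemma 1.** *An upward round with accurate calls increases $\Delta_k$ by at most $\tau$. If some block $I$ of the chosen size satisfies $\max I<k$ and $G_I(k)\ge6\beta$, the round decreases $\Delta_k$ by at least $2\beta-\tau$.*

*Proof.* Let $s$ be the score before the round. Scores only increase, and $A_k$ gains exactly the disjoint sets $S_I\cap\{s<k\}$, over active blocks with $k_I\ge k$. There are three kinds of such blocks.

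If $\min I\ge k$, the added set is empty.

If $\max I<k$, the added set is $S_I$. Since $u=\min I$ is a candidate in Trim and $\tau\le\beta$,
$$V_{[k]}(S_I)\ge V_{[k_I]}(S_I)\ge V_{[k_I]}(S_I^\circ)-\tau\ge2\beta .$$

At most one block satisfies $\min I<k\le\max I$. Let $u$ be the value selected by its Trim call. The added set is empty if $u\ge k$. Otherwise, monotonicity and additivity give
$$V_{[k]}(S_I\cap\{s<k\})\ge V_{[k_I]}(S_I^\circ\cap\{s\ge u\})-V_{[k_I]}(S_I^\circ\cap\{s\ge k\})\ge-\tau,$$
because $k$ was also a candidate. This proves the first claim.

For the second claim, it suffices to show that the search for $I$ ends with $\mathrm{lo}\ge k$. If it does not, then $\mathrm{hi}=\mathrm{lo}+1\le k<K$, so a test failed at $\mathrm{hi}$. This gives $G_I(k)\le G_I(\mathrm{hi})<6\beta$, a contradiction. ∎

In the mirror problem, the utility at index $K-k$ is $-V_{[k]}$, and the corresponding superlevel set is $\mathcal X\setminus A_k$. Since $-V_{[k]}(\mathcal X\setminus A)=V_{[k]}(A)-V_{[k]}(\mathcal X)$, the mirror deficit at $K-k$ equals $\Delta_k$. Reflection maps blocks to blocks. Hence Lemma 1 also holds for downward rounds, with the condition
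$$\min I\ge k\quad\text{and}\quad\sup_{h\in\mathcal H}\big[-V_{[k]}(B_I\setminus h)\big]\ge6\beta .$$

**Progress in a phase.** Partition $\{0,\dots,k-1\}$ and $\{k,\dots,K-1\}$ into at most $2L$ blocks in total. For every $h$,
$$V_{[k]}(h)-V_{[k]}(A_k)=\sum_{I:\,\max I<k}V_{[k]}(h\cap B_I)+\sum_{I:\,\min I\ge k}\big[-V_{[k]}(B_I\setminus h)\big].$$
If $\Delta_k>12L\beta=D/4$, some summand exceeds $6\beta$ for some $h$. At least one of the $2L$ choices of direction and level then meets the condition for a decrease.

Before each round, designate one such choice for $k$, or an arbitrary choice if $\Delta_k\le D/4$. Given the past, it is drawn with probability exactly $1/(2L)$. The number of designated draws in a phase is therefore binomial with mean $48L$. By Chernoff's bound, it is at least $24L$ except with probability $e^{-6L}$. This holds for all $k$ and all phases except with probability $LKe^{-6L}\le2^{-L}\le\gamma/4$.

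Assume this event and the accuracy of all calls. Suppose that $\Delta_k\le D$ at the start of phase $D$, which is true for $D=1$. If $\Delta_k\le D/4$ before some round, its value at the end of the phase is at most $D/4+T\tau=D/2$. Otherwise, every designated draw gives a decrease, and its final value is at most
$$D+T\tau-24L\cdot2\beta=D/4 .$$
By induction, the algorithm ends with $\Delta_k\le\alpha/2$ for all $k$.

**All thresholds.** For $t\in(0,1)$, let $k=\lceil Kt\rceil$. Then $\{r\ge t/(1-t)\}=\{s\ge k\}$. If $k<K$, the Lipschitz property bounds the deficit at $t$ by $\alpha/2+2/K\le\alpha$. If $k=K$, the set is empty and $V_t(h)\le1-t<1/K\le\alpha$ for every $h$. ∎

### A.2 Proof of Theorem 2

Since $P\ge\pi P_+$ and $P'\ge\pi'P_+$ as measures, we have $\hat\pi\ge\pi$ and $\hat\pi'\ge\pi'$.

Put $\eta=9\alpha/q$ and $\eta'=\eta/(1-\pi)$. The upper bounds on the priors are trivial if $\eta>1$, so assume $\eta\le1$. Take $t=1/(1+\pi+\eta)\ge1/3$, for which
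$$V_t(A)=t\,[\eta P_+(A)-(1-\pi)P_-(A)].$$
Comparing with $h_0$ shows that the superlevel set $A$ of $r$ at this threshold satisfies
$$\eta P_+(A)-(1-\pi)P_-(A)\ge\eta q-3\alpha=6\alpha.\tag{3}$$
In particular, $P_+(A)\ge6\alpha$, so $A=A_k$ for an index admitted by the estimator. The left-hand side of Eq. (3) equals $(\pi+\eta)P_+(A)-P(A)$, and $6\alpha\ge2\alpha(1+\pi+\eta)$. Hence
$$\hat\pi\le\frac{P(A)+2\alpha}{P_+(A)-2\alpha}\le\pi+\eta .$$
Eq. (3) also gives
$$(\pi'+\eta')P_+(A)-P'(A)\ge\eta'P_+(A)-P_-(A)\ge6\alpha .$$
The same calculation yields $\hat\pi'\le\pi'+\eta'$ if $\eta'\le1$, and this bound is trivial otherwise.

The partial derivatives of $a$ in $\pi$ and $\pi'$ are $c'-\pi'$ and $1-c'-\pi$. Thus $|\hat a-a|\le\eta+\eta'$ and $|\hat b-b|\le\eta'$. Let $\hat A=\{\hat ar\ge\hat b\}$. For every $h\in\mathcal H$,
$$\hat a\,[P_+(h)-P_+(\hat A)]-\hat b\,[P(h)-P(\hat A)]\le(\hat a+\hat b)\alpha\le2\alpha .$$
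Indeed, if $\hat b>0$, then $\hat a>0$ and this is adaptability. If $\hat b=0$, it holds because $\hat A=\mathcal X$. By Eq. (2),
$$(1-\pi)\,[R_{\pi',c'}(\hat A)-R_{\pi',c'}(h)]\le2\alpha+\eta+2\eta'\le\frac{29\alpha}{q(1-\pi)}.\qquad∎$$

### A.3 Proof of Proposition 1

Replace each labeled example, independently with probability $1/2$, by $x_0$ with a uniformly random label. This halves all differences of errors and gives a class-prior $\pi\in[1/4,3/4]$. Split the examples into three parts.

From a first part of size $O(n+\log(1/\gamma))$, take the first $n$ positives, pad with $x_0$ if necessary, and permute them randomly. Padding is needed with probability at most $\gamma$. Replacing one example replaces at most one element of the resulting multiset, so the permuted lists can be coupled to be neighbors.

Remove the labels from a second part of size $n$, and run the PU algorithm on these two samples. On the third part, use the Laplace mechanism to obtain $\tilde\pi\in[1/4,3/4]$ with $|\tilde\pi-\pi|\le\alpha$, except with probability $\gamma$. The parts are disjoint, so the procedure is $(\varepsilon,\delta)$-private.

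The error of $A$ under the modified distribution is $\pi-(1+2\pi)V_t(A)$, where $t=1/(1+2\pi)$. Output the superlevel set corresponding to $\tilde t=1/(1+2\tilde\pi)$. Since $|\tilde t-t|\le\alpha$, its deficit at $t$ is at most $3\alpha$. Its excess error under the original distribution is at most $2\cdot\frac52\cdot3\alpha=15\alpha$. ∎

### A.4 Proof of Theorem 3

**Part (a).** We use a parabolic version of the classical approximation of convex bodies by nearest points (Dudley, 1974; Bronshtein and Ivanov, 1975). Put $w(h)=P_+(h)+P(h)$ and
$$\phi_z(h)=P_+(h)-\tfrac12(w(h)-z)^2,$$
where $z$ ranges over a grid of $O(\alpha^{-1/2})$ points in $[-1,2]$ with covering radius $\sqrt\alpha/2$. The empirical version of $\phi_z$ has sensitivity at most $4/n$.

For each $z$, select $h_z$ by the exponential mechanism and release Laplace estimates of $P_+(h_z)$ and $P(h_z)$. Divide the privacy budget equally among these operations. By VC uniform convergence and Section 2.3, the stated sample size ensures, with probability $1-\gamma$, that each $h_z$ maximizes $\phi_z$ to within $\alpha/2$ and that all estimates have error at most $\alpha/8$.

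For every $t$,
$$\phi_z(h)=V_t(h)+tz+\tfrac12t^2-\tfrac12(w(h)-z-t)^2 .$$
Let $h^*$ maximize $V_t$, and take $z$ nearest to $w(h^*)-t$. Then $V_t(h_z)\ge V_t(h^*)-\alpha/2-\alpha/8$. Choosing the stored classifier with the largest estimated utility loses at most another $\alpha/4$.

**The class for the lower bounds.** Set
$$J=\lfloor1/(6\sqrt\alpha)\rfloor,\qquad\rho=\frac1{4J^2},\qquad z_j=\frac12+\frac{j-1}{2J}\quad(1\le j\le J).$$
Write $[M]=\{1,\dots,M\}$. Let $\mathcal X$ be the disjoint union of $[0,1]$, two points $x_+$ and $x_-$, the set of words $[M]^J$, and a separate copy of $[M]$. The class consists of the sets
$$h_{j,i}=[0,z_j]\cup\{x_+\}\cup\{v\in[M]^J:v_j=i\}\qquad(j\in[J],\ i\in[M]),$$
together with the $M$ nonempty initial segments of the separate copy. Its size is $(J+1)M$.

The segments ensure that $\mathrm{RepDim}(\mathcal H)=\Omega(\log M)$, because thresholds on $[M]$ have representation dimension $\Omega(\log M)$ (Feldman and Xiao, 2014). To bound the VC dimension, suppose that $d$ points are shattered.

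- If one is a word, then $2^{d-1}\le J$, since each word lies in exactly $J$ hypotheses.
- If one belongs to the separate copy, the hypotheses containing it form a chain, so $d\le2$.
- Otherwise there are at most $J+1$ patterns.

Thus $d\le2+\log_2J$.

Given a distribution $Q$ on words, let $P_+$ have density $1-x$ on $[0,1]$, mass $1/2-\rho$ at $x_+$, and measure $\rho Q$ on the words. Let $P_-$ have density $x$ on $[0,1]$ and mass $1/2$ at $x_-$. Take $\pi=1/2$.

For each $z\in[1/2,1)$, there is a $t(z)\in(0,1/2]$ such that
$$V_{t(z)}=(1-t(z))W_z,\qquad\text{where }W_z=zP_+-(1-z)P_- .$$
Direct integration gives
$$W_z(h_{j,i})=\tfrac12z^2+z(\tfrac12-\rho)-\tfrac12(z_j-z)^2+z\rho\,Q(\{v:v_j=i\}),$$
while the segments have utility zero.

Suppose that coordinate $j$ equals $i$ almost surely under $Q$. At $z=z_j$, the hypothesis $h_{j,i}$ beats every other by at least $1/(8J^2)$ in $W_z$, and hence by at least $1/(16J^2)$ in $V_{t(z)}$. Since $16J^2\alpha\le4/9$, every $\alpha$-adaptable catalogue satisfies
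$$\nu_{t(z_j)}(h_{j,i})>1/2.\tag{4}$$
We *decode* a catalogue as the word whose $j$-th letter maximizes $i\mapsto\nu_{t(z_j)}(h_{j,i})$. By Eq. (4), decoding an adaptable catalogue recovers every coordinate that is constant under $Q$.

**Part (b).** We apply a packing argument (Hardt and Talwar, 2010). Let $Q$ be the point mass at a word $v$. The decoded word equals $v$ with probability at least $1/2$. The number of records equal to $v$ has mean $3\rho n/2$, so it exceeds $6\rho n$ with probability at most $1/4$.

Replace all these records by $x_+$. The resulting dataset has a distribution that does not depend on $v$. By group privacy, the decoded word on this dataset equals $v$ with probability at least $e^{-6\varepsilon\rho n}/4$. Summing over all $M^J$ words gives
$$n\ge\frac{J\log M-\log4}{6\varepsilon\rho}\ge\frac{J^3\log M}{3\varepsilon}.$$
Finally, $J\ge1/(12\sqrt\alpha)$.

**Part (c).** Take $M=2$. We use the fingerprinting codes of Tardos (2008), which Bun, Ullman and Vadhan (2014) applied to privacy lower bounds. For $u$ users and any length $J\ge Cu^2\log(u/\xi)$, with $C$ an absolute constant, there are jointly random binary words $v^1,\dots,v^u$ and an accusation rule with two properties.

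1. For any algorithm given all the words, the probability that its output agrees with every unanimous coordinate and nobody is accused is at most $\xi$.
2. For any algorithm given all the words except $v^i$, user $i$ is accused with probability at most $\xi$.

Choose $\xi=u^{-3}$ and $u=\Theta(\sqrt{J/\log J})$ satisfying the length requirement, with $u\le\sqrt J$. Let $Q$ draw the word of a uniformly chosen user. By Eq. (4) and property 1, the decoded word leads to an accusation with probability at least $1/4$. Some fixed user $i$ is therefore accused with probability at least $1/(4u)$.

Suppose that $n\le2u/(3\rho\varepsilon)$. The number $Z$ of records drawn from user $i$ is a sum of independent indicators with mean at most $1/\varepsilon$. For $k=2/\varepsilon+\log(8u)$,
$$\Pr[Z>k]\le e^{(e-1)/\varepsilon-k}\le\frac1{8u}.$$
Replacing these records by $x_+$ gives a dataset that can be generated without $v^i$. Group privacy and property 2 imply
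$$\frac1{8u}\le e^{k\varepsilon}(\xi+k\delta)\le8e^2u\,(u^{-3}+k\delta).$$
Since $\delta\le\varepsilon\alpha\le\varepsilon u^{-4}$, the right-hand side is $O(u^{-2})$. This is a contradiction for small $\alpha$. Hence $n>2u/(3\rho\varepsilon)=\Omega(J^2u/\varepsilon)$, which is the claimed bound. ∎
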